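\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Lens}{\mathcal{L}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{Limits of Momentum for Kaczmarz Methods\\ with SKM-Type Row Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
The \textit{Sampling Kaczmarz Motzkin} (SKM) rule selects the most violated of $\beta$ sampled constraints. Morshed, Islam and Noor-E-Alam proposed to combine it with Nesterov's acceleration. We determine, up to logarithmic factors, how much acceleration can be guaranteed from the second-moment bounds used to analyze this rule. We consider all selection rules obeying these bounds, and all methods that combine past projection steps with coefficients fixed in advance. For $m$ inequalities with a large Hoffman constant $L$, every such method can be forced to take $\Omega(mL^2/\log^4L)$ iterations, so plain projection is nearly optimal. For equations with small $\lambda=\lambda_{\min}(A^TA)$ and fixed $\beta\ge2$, the optimal count is $m\lambda^{-\theta_\beta}$ up to logarithms, where
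\[
\theta_\beta=\frac{\pi}{\pi+2\arcsin(1/\sqrt\beta)} .
\]
Thus $\theta_2=2/3$, whereas uniform sampling has exponent $1/2$. These two lower bounds assume that $m$ is at least polylogarithmic in $L$ or $1/\lambda$. We also treat the SKM rule itself, when residuals within any fixed relative tolerance may be compared arbitrarily. On systems of a suitable fixed size the exponent still exceeds $1/2$, and constant-parameter Nesterov or heavy ball momentum gains at most a constant factor. Our upper bound applies to SKM with exact comparisons; our lower bounds do not.\\

\textit{\textbf{Keywords:}} Kaczmarz Method, Motzkin Method, Nesterov's Acceleration, Linear Feasibility, Lower Bounds

\textit{\textbf{MSC 2020:}} 65F10, 90C05, 90C25, 68Q17, 68W20

\section{Introduction}
\label{sec:intro}
We study projection methods for the \textit{Linear Feasibility} (LF) problem and for the \textit{Linear System} (LS) problem,
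\begin{align}
\label{eq:problem}
Ax\le b\qquad\text{and}\qquad Ax=b,\qquad A\in\R^{m\times n},\ b\in\R^m .
\end{align}
Throughout, the problem has a solution and the rows $a_i^T$ of $A$ have unit length.

The randomized Kaczmarz method projects onto a uniformly chosen constraint. It halves the error in $O(mL^2)$ iterations, where $L$ is the Hoffman constant \cite{strohmer,lewis}. For LS one has $L^2=1/\lambda$, with $\lambda$ the smallest nonzero eigenvalue of $A^TA$. The SKM method of De Loera, Haddock and Needell \cite{deloera} samples $\beta$ constraints and projects onto the most violated one. It obeys the same bound, and sharper bounds are known in terms of the shape of the residual \cite{haddock}. A second improvement is Nesterov's acceleration. With uniform sampling and $\lambda\le1$, it reduces the count for LS to order $m/\sqrt\lambda$ \cite{liu,lee}.

Morshed, Islam and Noor-E-Alam \cite{askm} combined the two ideas in the \textit{Accelerated SKM} (ASKM) algorithm. Their main theorem states a rate for LF that corresponds to $m/\sqrt{\lambda\beta\zeta}$ iterations, where $\zeta$ is the condition number of $A$. The proof starts with three lemmas on second moments of the selected step. It then replaces the mean step, inside an inner product, by a multiple of the mean step of uniform sampling. These two vectors need not be parallel, and the stated rate does not hold in general (Remark \ref{rem:false}). Later work proves linear convergence for constant Nesterov and heavy ball parameters, and adds a matrix bound to the sampling lemmas \cite{paskm,mskm}. We know of no valid bound for these methods that improves the power of $L$. A similar difficulty occurs in greedy coordinate descent, where the accelerated methods of \cite{lu,locatello} draw a separate random coordinate for the momentum update.

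We ask what the best correct theorem based on these sampling lemmas would be. Call a selection rule \emph{admissible} if it satisfies them. We allow every method that forms linear combinations of past steps with predetermined, possibly time-varying, coefficients. This includes every predetermined tuning of the ASKM recursion. For fixed $\beta\ge2$ and ill-conditioned problems with enough rows, we obtain the following.
\begin{enumerate}
\item For LF, no such method improves on $mL^2$ by more than a factor $O(\log^4L)$ for all admissible rules. This holds in four variables and with $\zeta=1$ (Theorem \ref{th:lf}).
\item For LS, the best count valid for all admissible rules is $m\lambda^{-\theta_\beta}$ up to logarithms. An explicit algorithm with polylogarithmically many momentum vectors attains it (Theorem \ref{th:ls}).
\item For the SKM rule with any fixed tolerance in its comparisons, the worst-case exponent exceeds $1/2$. Moreover, a constant-parameter method needs $\Omega(\log(1/\lambda))$ momentum vectors for any polynomial speedup (Theorem \ref{th:tol}).
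\end{enumerate}
All three lower bounds have the same source. A rule that looks at the residual can make the mean step a \emph{rotated} copy of the error. The method then faces complex eigenvalues, although $A^TA$ is symmetric.

Several earlier results are close to ours. Arjevani and Shamir \cite{arjevani} used polynomials to prove square-root lower bounds for stochastic methods with predetermined coefficients. The effect of complex spectra is well understood for GMRES, where exponents depending on a sector angle appear \cite{beckermann}, and for games \cite{azizian}. Vasin and Gasnikov \cite{vasin} recently used affine oracles and potential theory to rule out square-root acceleration under a constant relative gradient error, leaving a gap to the known upper bounds. In our setting each step is an exact projection onto one row, so the bias must come from row selection, and the upper bound must also withstand the sampling noise. On the algorithmic side, Yarotsky \cite{corner} introduced fractional-order momentum and its finite-memory approximations for unbiased stochastic gradients with power-law spectra. In that setting, stationary finite memory does not change the convergence exponent \cite{memory}.

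Section \ref{sec:alg} defines the rules, the methods and our algorithm. Section \ref{sec:conv} contains the theorems and their proofs. Section \ref{sec:comp} compares the rates, and Section \ref{sec:concl} concludes.

\section{Cascaded SKM Algorithm}
\label{sec:alg}
\subsection{Notation}
Let $P$ be the solution set of \eqref{eq:problem}. The residual is $r(y)=(Ay-b)^+$ for LF and $r(y)=Ay-b$ for LS. The Hoffman constant is the least $L$ such that $\dist(y,P)\le L\|r(y)\|$ for all $y$. The extreme nonzero eigenvalues of $A^TA$ are $\lambda_{\min}$ and $\lambda_{\max}$, and $\zeta^2=\lambda_{\max}/\lambda_{\min}$. We identify $\R^2$ with $\C$. The sample size $\beta\ge2$ is an integer, and we put
\[
\theta(\psi)=\frac{\pi}{2(\pi-\psi)},\qquad \varphi=\arccos\frac1{\sqrt\beta},\qquad \theta_\beta=\theta(\varphi).
\]
On $[0,\pi/2]$ the function $\theta$ increases from $1/2$ to $1$, with derivative less than $1$.

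\subsection{Selection rules and methods}
A \emph{selection rule} assigns to each point $y$ a distribution for a row index $i^*$. The associated \emph{step} is $g=r_{i^*}(y)a_{i^*}$, so $y-g$ is the projection of $y$ onto constraint $i^*$.

\medskip
\noindent\textbf{Definition:} A rule is \emph{$\beta$-admissible} if, at every $y$,
\begin{align}
&\E\big[a_{i^*}a_{i^*}^T\big]\preceq\frac\beta m A^TA, \label{eq:A1}\\
&\frac1m\|r(y)\|^2\le \E\big[r_{i^*}(y)^2\big]\le\frac\beta m\|r(y)\|^2 . \label{eq:A2}
\end{align}

Condition \eqref{eq:A1} is Lemma 3.5 of \cite{paskm}. Condition \eqref{eq:A2} implies the first three lemmas of \cite{askm}. Indeed, $a_i^T(A^TA)^\dagger a_i\le1$, and a projection reduces the squared distance to each solution by at least $r_{i^*}^2$. Uniform sampling is admissible. So is the SKM rule, because it gives each row probability at most $\beta/m$ and the maximum over a sample is at least the average. The pseudocode of \cite{askm} selects the row at one iterate and projects another. We follow the analysis of \cite{askm} and the algorithm of \cite{paskm}, which use the same point for both.

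For $0<\tau<1$, a \emph{$\tau$-SKM rule} draws a uniform set $S$ of $\beta$ rows and returns some $i^*\in S$ with
\[
|r_{i^*}(y)|\ge(1-\tau)\max_{i\in S}|r_i(y)| .
\]
The choice among such near ties may be random and may depend on $y$ and $S$.

\medskip
\noindent\textbf{Definition:} A \emph{fixed-coefficient method} generates
\begin{align}
\label{eq:method}
y_k=y_0-\sum_{j<k}h_{kj}\,g_j ,
\end{align}
where $g_j$ is the step selected at $y_j$. The real numbers $h_{kj}$ may depend arbitrarily on $m,n,\beta,\lambda_{\min},\lambda_{\max}$, a given bound on the Hoffman constant, and the planned number of iterations. The method is \emph{stationary of order $d$} if it uses one infinite sequence $h_{kj}=h_{k-j}$ and $\sum_{j\ge1}h_jx^{-j}$ is a rational function of degree at most $d$.

\medskip
All three sequences of Nesterov's scheme are combinations of the form \eqref{eq:method}. Since the last row of coefficients is arbitrary, a lower bound for $y_k$ over all fixed-coefficient methods covers any such output. Plain SKM is stationary of order $1$. With constant parameters, the Nesterov and heavy ball schemes have order $2$. These methods commute with translations, so placing a solution at the origin gives them no information.

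\subsection{The algorithm}
Let $\eta_0=\frac14\arcsin(1/\sqrt\beta)$ and $c_1=\eta_0^2/100$. Given $0<\eta\le\eta_0$ and $0<\lambda\le\min\{1,\lambda_{\min}\}$, define
\begin{equation}
\label{eq:par}
\begin{gathered}
\gamma=1-\frac2\pi(\varphi+2\eta),\qquad c=c_1\eta^2,\qquad s_1=\frac{c\beta}m,\qquad s_0=c_1s_1\lambda^{1/(1+\gamma)},\\
J=\Big\lceil\frac1\eta\log\frac{s_1}{s_0}\Big\rceil,\qquad
\sigma_j=s_0\Big(\frac{s_1}{s_0}\Big)^{(j-1)/J},\qquad
\sigma_j'=\sigma_j\Big(\frac{s_1}{s_0}\Big)^{\gamma/J}.
\end{gathered}
\end{equation}
Algorithm \ref{alg:cskm} passes each step through $J$ momentum stages with geometrically spaced time scales. Apart from row selection, it needs $O(nJ)$ memory and $O(nJ)$ operations per iteration.

\begin{algorithm}[h]
\caption{Cascaded SKM Algorithm for $Ax=b$}
\label{alg:cskm}
\begin{algorithmic}
\STATE Compute the parameters \eqref{eq:par} and set $v^{(1)},\dots,v^{(J)}\leftarrow0$;
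\FOR{$k=0,1,2,\dots$}
\STATE Select $i^*$ at $y_k$ by the SKM rule or any other $\beta$-admissible rule;
\STATE $u\leftarrow(a_{i^*}^Ty_k-b_{i^*})a_{i^*}$;
\FOR{$j=1,\dots,J$}
\STATE $(u,\ v^{(j)})\leftarrow\big(u+(\sigma_j'-\sigma_j)v^{(j)},\ (1-\sigma_j)v^{(j)}+u\big)$;
\ENDFOR
\STATE $y_{k+1}\leftarrow y_k-cu$;
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}
\label{sec:conv}
For every admissible rule, the argument of \cite{deloera} shows that the plain iteration $y_{k+1}=y_k-g_k$ satisfies
\begin{align}
\label{eq:skm}
\E\dist(y_k,P)^2\le\Big(1-\frac1{mL^2}\Big)^k\dist(y_0,P)^2 .
\end{align}

\begin{remark}
\label{rem:false}
Theorem 1 of \cite{askm} asserts, for a solution $x^*$, that
\[
\E\|x_k-x^*\|^2\le\frac{4\lambda\|x_0-x^*\|^2_{(A^TA)^\dagger}}{\zeta\big((1+t)^k-(1-t)^k\big)^2},\qquad t=\frac{\sqrt{\lambda\beta\zeta}}{2m}.
\]
Take the $2n$ constraints of the cube $[-1,1]^n$, each repeated equally often, with $\beta=m$ and $x_0=(2,\dots,2)^T$. Then $\lambda=m/n$, $\zeta=1$ and $t=1/(2\sqrt n)$. For even $n$ and $k=n/2$, the right side is $O(ne^{-\sqrt n/2})$. However, $k$ steps change at most $k$ coordinates, so the left side is at least $n/2$. We use no result of \cite{askm} below.
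\end{remark}

Our first theorem shows that \eqref{eq:skm} is nearly the best guarantee for LF. In all lower bounds the starting point $y_0\notin P$ is part of the example.

\begin{theorem}
\label{th:lf}
There is an absolute constant $C$ with the following property. Let $\beta\ge2$, $L\ge C$ and $m\ge C\log^4L$. For every fixed-coefficient method and every $k$, there are a system of $m$ inequalities in $\R^4$ and a $\beta$-admissible rule such that
\[
\E\dist(y_k,P)^2\ge\frac12\exp\Big(-\frac{Ck\log^4L}{mL^2}\Big)\dist(y_0,P)^2 .
\]
The set $P$ is full dimensional, $\zeta=1$, and the Hoffman constant is at most $L$.
\end{theorem}

For LS, part of the acceleration survives.

\begin{theorem}
\label{th:ls}
For every $\beta\ge2$ there is $C=C(\beta)$ such that the following holds for $0<\lambda\le1/C$, with $\ell=\log(1/\lambda)$.
\begin{enumerate}
\item[(i)] Let $m\ge C\ell$. For every fixed-coefficient method and every $k$, there are a system of $m$ equations in $\R^9$ with $\lambda_{\min}=\lambda$ and a $\beta$-admissible rule such that
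\[
\E\dist(y_k,P)^2\ge\exp\Big(-\frac{Ck\lambda^{\theta_\beta}\sqrt\ell}{m}\Big)\dist(y_0,P)^2 .
\]
\item[(ii)] For every consistent system of equations with $\lambda_{\min}\ge\lambda$, every $\beta$-admissible rule and every $0<\eta\le\eta_0$, Algorithm \ref{alg:cskm} satisfies
\[
\E\dist(y_k,P)^2\le\Big(\frac{3\zeta}{\eta_0\eta s_*}\Big)^2(1-s_*)^{2k}\dist(y_0,P)^2 ,
\]
where $s_*=\gamma s_0/30\ge\eta^2\lambda^{\theta_\beta+2\eta}/(Cm)$. The algorithm is stationary of order $J+1\le C\ell/\eta$. With $\eta=1/\ell$, it reduces the mean squared error by a factor $\varepsilon\in(0,1)$ within
\[
C\,m\,\lambda^{-\theta_\beta}\,\ell^2\log\frac{m}{\lambda\varepsilon}
\]
iterations.
\end{enumerate}
\end{theorem}

The rules in these two lower bounds are admissible, but they need not arise from comparing $\beta$ sampled rows. The rules in the next theorem do.

\begin{theorem}
\label{th:tol}
Let $\beta\ge2$ and $0<\tau<1$. There are $m$, $n$, $C$ and $\theta_*>1/2$, depending only on $\beta$ and $\tau$, with the following property. For every $0<\lambda\le1/C$ there is a family of $m\times n$ systems of equations, all with $\lambda_{\min}=\lambda$ and the same $\lambda_{\max}$, each equipped with a $\beta$-admissible $\tau$-SKM rule, such that:
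\begin{enumerate}
\item[(i)] For every fixed-coefficient method and every $k$, some member satisfies
\[
\E\dist(y_k,P)^2\ge\exp(-Ck\lambda^{\theta_*})\dist(y_0,P)^2 .
\]
\item[(ii)] If $0<\rho<1$ and a stationary method of order $d\ge1$ satisfies $\E\dist(y_k,P)^2=O(\rho^{2k})$ on every member, then
\[
1-\rho\le C^d\lambda .
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Lemma \ref{lem:poly} combines the polynomial technique of \cite{arjevani} with the classical Bernstein--Walsh argument. The stages of Algorithm \ref{alg:cskm} are a discrete version of Oustaloup's approximation of a fractional power \cite{oustaloup}; see \cite{corner} for fractional powers in optimization. The proof of Theorem \ref{th:ls}(ii) is a stochastic form of the small-gain argument of Zames \cite{zames}.
\end{remark}

We prepare the proofs with five lemmas. For $0<\psi<\pi/2$ and $0<\mu_0<\mu_1$, define the closed lens
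\[
\Lens=\Lens(\psi;\mu_0,\mu_1)=\{\mu_0,\mu_1\}\cup\Big\{\frac{\mu_0+\mu_1t}{1+t}:\ t\ne0,\ |\arg t|\le\psi\Big\}.
\]
For these $t$, the number $t/(1+t)$ has real part in $[0,1]$ and argument in $[-\psi,\psi]$. Hence
\begin{align}
\label{eq:lens}
\mu_0\le\re\omega\le\mu_1,\qquad|\arg\omega|\le\psi\qquad(\omega\in\Lens).
\end{align}
The map $\omega\mapsto(\omega-\mu_0)/(\omega-\mu_1)$ sends the complement of $\Lens$ in the Riemann sphere onto the sector $\mathcal S=\{x\ne0:|\arg x|<\pi-\psi\}$.

Our examples are indexed by $\omega\in\Lens$ and have a distinguished coordinate plane. Let $z_k\in\C$ and $\tilde g_k\in\C$ be the components of $y_k$ and $g_k$ in that plane. We start with $z_0=1$ and all other coordinates zero. At iteration $j$ the rule first tosses an independent coin $\chi_j\in\{0,1\}$ with mean $q$. We will arrange that
\begin{align}
\label{eq:rot}
\E[\tilde g_j\mid\text{past},\chi_j]=\chi_j\,c_0\,\omega z_j ,
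\end{align}
where $q$ and $c_0>0$ do not depend on $\omega$.

\begin{lemma}
\label{lem:poly}
Suppose that \eqref{eq:rot} holds, that the coefficients $h_{kj}$ do not depend on $\omega$, and that $x:=(\mu_0/\mu_1)^{\theta(\psi)}\le1/2$. Then $\E[z_k\mid\chi]=p_k(\omega)$, where
\begin{align}
\label{eq:polyrec}
p_k(\omega)=1-c_0\omega\sum_{j<k}h_{kj}\chi_jp_j(\omega).
\end{align}
For each $k$ there is $\omega\in\Lens$ with $\E|p_k(\omega)|^2\ge e^{-6qkx}$, and hence $\E|z_k|^2\ge e^{-6qkx}$.
\end{lemma}

\begin{proof}
The recursion follows from \eqref{eq:method} and \eqref{eq:rot}. By induction, $p_k(0)=1$ and $\deg p_k\le N:=\sum_{j<k}\chi_j$. Define $\Psi$ on the unit disk by
\[
\frac{\Psi(w)-\mu_0}{\Psi(w)-\mu_1}=\frac{\mu_0}{\mu_1}\Big(\frac{1+w}{1-w}\Big)^{1/\theta(\psi)} .
\]
The right side maps the disk conformally onto $\mathcal S$. Thus $\Psi$ extends continuously to the unit circle and maps it into $\Lens$. Also $\Psi(0)=0$, and the only pole of $\Psi$ is a simple one at $\varrho=(1-x)/(1+x)$. The function
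\[
p_k(\Psi(w))\Big(\frac{\varrho-w}{1-\varrho w}\Big)^N
\]
is therefore analytic in the disk, continuous on its closure, and equal to $\varrho^N$ at $0$. Its second factor has modulus one on the circle, so
\[
\frac1{2\pi}\int_{-\pi}^{\pi}\big|p_k(\Psi(e^{\ii u}))\big|^2du\ge\varrho^{2N}.
\]
Take expectations. Jensen's inequality gives $\E\varrho^{2N}\ge\varrho^{2qk}$, and $\varrho\ge e^{-3x}$. Some point of $\Lens$ attains at least the average. The last assertion follows from conditional Jensen.
\end{proof}

\begin{lemma}
\label{lem:order}
Suppose that \eqref{eq:rot} holds with $q=1$. If $0<\rho<1$ and a stationary method of order $d$ has $\E z_k=O(\rho^k)$ for every $\omega\in\Lens$, then
\[
1-\rho\le2e^{9d/\psi}\mu_0/\mu_1 .
\]
\end{lemma}

\begin{proof}
Let $G(x)=\sum_{j\ge1}h_jx^{-j}$. By \eqref{eq:polyrec},
\[
\sum_{k\ge0}(\E z_k)x^{-k}=\frac{x}{x-1}\cdot\frac1{1+c_0\omega G(x)} .
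\]
This rational function has no pole in $|x|>\rho$. Hence $G$ has a pole at $1$, and $-1/(c_0G(x))\notin\Lens$ for $|x|>\rho$. It follows that
\[
F=\frac{1+c_0\mu_0G}{1+c_0\mu_1G}
\]
maps $\{|x|>\rho\}\cup\{\infty\}$ into $\mathcal S$. It is a real rational function of degree at most $d$, with value $\mu_0/\mu_1$ at $x=1$ and value $1$ at $x=\infty$.

Fix $\rho'\in(\rho,1)$ and regard $F$ as a function of $v=(x-\rho')/(x+\rho')$. It maps the closed right half-plane into $\mathcal S$. With $v_0=(1-\rho')/(1+\rho')$, we have $F(v_0)=\mu_0/\mu_1$ and $F(1)=1$. Factor
\[
F(v)=F(0)\prod_j(1+v/\alpha_j)^{e_j},\qquad F(0)>0,\quad\re\alpha_j>0,\quad e_j=\pm1 .
\]
There are at most $2d$ factors, and the nonreal ones come in conjugate pairs. Put $\nu(t)=\sum_{|\alpha_j|<t}e_j$.

For $v>0$, the ratio $|1+v/\alpha_j|/\max\{1,v/|\alpha_j|\}$ lies in $[1,2]$. Therefore
\begin{align}
\label{eq:gain}
\log\frac{\mu_1}{\mu_0}\le\int_{v_0}^1\nu(t)\frac{dt}t+2d\log2 .
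\end{align}
Next consider $\arg(1+\ii t/\alpha_j)$. For $t<|\alpha_j|$ it is at most $\frac\pi2t/|\alpha_j|$ in absolute value. For $t>|\alpha_j|$ it differs from $\frac\pi2-\arg\alpha_j$ by at most $\frac\pi2|\alpha_j|/t$. The terms $\arg\alpha_j$ cancel in conjugate pairs. Hence
\[
\arg F(\ii t)=\frac\pi2\nu(t)+R(t),\qquad\int_0^\infty|R(t)|\frac{dt}t\le2\pi d .
\]
If $\nu(t)\ge2$, then $\arg F(\ii t)<\pi-\psi$ forces
\[
|R(t)|\ge\tfrac\pi2(\nu(t)-2)+\psi\ge\psi(\nu(t)-1).
\]
Since $\nu$ is integer valued, $\nu\le1+|R|/\psi$ everywhere. Substitution in \eqref{eq:gain} gives $\log(\mu_1/\mu_0)\le\log(1/v_0)+9d/\psi$. Finally, use $1-\rho'\le2v_0$ and let $\rho'\downarrow\rho$.
\end{proof}

The next two lemmas produce rotations by row selection. Let $V_K=\{e^{\ii\pi j/K}:0\le j<2K\}$.

\begin{lemma}
\label{lem:rot}
Let $B>1$, $0<\psi<\pi/2$ and $K\ge3$ satisfy
\begin{align}
\label{eq:K}
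\sin^2\frac\pi K\le\frac4B\Big(1-\frac1{B\cos^2\psi}\Big).
\end{align}
Let $\re\xi=1/B$ and $|\arg\xi|\le\psi$. For each $z\in\C$ there is a distribution on $V_K$, invariant under $v\mapsto-v$, such that $\E[\langle v,z\rangle v]=\xi z$. Here $\langle\cdot,\cdot\rangle$ is the real inner product.
\end{lemma}

\begin{proof}
We may assume $z\ne0$. Since $\langle v,z\rangle v=(z+v^2\bar z)/2$, we need $\E v^2=(2\xi-1)z/\bar z$. The values of $v^2$ are the vertices of a regular $K$-gon, which contains the disk of radius $\cos(\pi/K)$. By \eqref{eq:K},
\[
|2\xi-1|^2\le1-\frac4B+\frac4{B^2\cos^2\psi}\le\cos^2\frac\pi K .
\]
Thus a suitable distribution of $v^2$ exists. Choose the sign of $v$ uniformly.
\end{proof}

For $0<\mu\le1/2$, let $\mathcal B(\mu)$ be the block of $4K^2$ unit rows
\[
a=\big(\sqrt{1-\mu}\,v',\ \sqrt\mu\,v\big)\in\C^2=\R^4,\qquad v',v\in V_K .
\]
With $D_\mu=\diag((1-\mu)I_2,\mu I_2)$, we have $\sum_aaa^T=2K^2D_\mu$. Now let $\omega\in\Lens(\psi;\mu_0,1/2)$, $\mu=\re\omega$ and $\xi=\omega/(B\mu)$. At $y=(z',z)$, draw $v'$ and $v$ independently from the distributions that Lemma \ref{lem:rot} gives for $z'$ and $z$. We call this the \emph{rotating draw}. It is invariant under $a\mapsto-a$, and the cross terms between the two planes have mean zero. Consequently
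\begin{align}
\label{eq:draw}
\E aa^T\preceq D_\mu,\qquad
\E(a^Ty)^2=\frac{y^TD_\mu y}B,\qquad
\E[(a^Ty)a]=\Big((1-\mu)\xi z',\ \frac{\omega z}B\Big).
\end{align}

For $\tau$-SKM rules we use rows whose projections are nearly Gaussian. By the theorem of Seymour and Zaslavsky \cite{seymour}, for each $N\ge4$ the sphere of radius $\sqrt N$ in $\R^N$ has a finite subset $X_N$ on which every polynomial of degree at most $N$ has the same average as on the sphere. Let $D$ be a diagonal matrix with $0\prec D\preceq N^{-2}I_4$. For each $(x,x')\in X_N^2$, let $w$ consist of the first four coordinates of $x'$, and form the unit row
\[
a=\Big(\sqrt{(1-w^TDw)/N}\;x,\ D^{1/2}w\Big)\in\R^{N+4}.
\]
The resulting matrix $A_D$ has $m=|X_N|^2\ge N^2$ rows, and
\begin{align}
\label{eq:Sigma}
\Sigma:=\frac1mA_D^TA_D=\diag\Big(\frac{1-\Tr D}NI_N,\ D\Big).
\end{align}

\begin{lemma}
\label{lem:ties}
Given $\beta\ge2$ and $0<\tau<1$, there are $N\ge\max\{4,\beta\}$, $c_0>1$ and $\epsilon_0>0$ such that the following holds for every $D$ as above. Let $y\in\R^{N+4}$ and $e=\Sigma^{1/2}y$, and let $\|e'-c_0e\|\le\epsilon_0\|e\|$. Then a $\tau$-SKM rule for $A_Dx=0$ can resolve the near ties at $y$ so that $\E g=\Sigma^{1/2}e'$.
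\end{lemma}

\begin{proof}
By homogeneity we may assume $\|e\|=1$. Put $u_i=\Sigma^{-1/2}a_i$. Then $r_i=u_i^Te$ and $\Sigma^{-1/2}g=(u_{i^*}^Te)u_{i^*}$. Let $I$ be the set of indices in the sample that the rule may return. The attainable values of $\E\Sigma^{-1/2}g$ form a compact convex set with support function
\[
h(e,f)=\E\max_{i\in I}\,(u_i^Te)(u_i^Tf).
\]
It therefore suffices to prove
\begin{align}
\label{eq:support}
h(e,f)\ge c_0\,e^Tf+\epsilon_0\qquad\text{for all unit vectors }e,f\text{ and all }D .
\end{align}

Consider first independent pairs $(X_i,Y_i)$, $1\le i\le\beta$, of jointly standard normal variables with correlation $\varrho\in[-1,1]$. Let $I=\{i:|X_i|\ge(1-\tau)\max_j|X_j|\}$, and set
\[
h_\infty(\varrho)=\E\max_{i\in I}X_iY_i,\qquad c_0=\E\frac1{|I|}\sum_{i\in I}X_i^2 .
\]
The set $I$ holds the largest values of $|X_i|$ and is a proper subset with positive probability. Thus $c_0>1$. The average of $X_iY_i$ over $I$ has mean $c_0\varrho$. These products are almost surely distinct, and $|I|\ge2$ with positive probability. Hence $h_\infty(\varrho)>c_0\varrho$. Writing $Y_i=\varrho X_i+\sqrt{1-\varrho^2}Z_i$ with independent normal $Z_i$ shows that $h_\infty$ is continuous. So there is $\epsilon_0>0$ with $h_\infty(\varrho)\ge c_0\varrho+2\epsilon_0$ on $[-1,1]$.

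Suppose that \eqref{eq:support} fails for arbitrarily large $N$, at $e_N,f_N,D_N$. Pass to a subsequence with $e_N^Tf_N\to\varrho$. A uniformly chosen $u_i$ has the form $(\kappa x,w)$, where $|\kappa-1|=O(1/N)$ uniformly. For $N$ large, the moments of $(x,w)$ of any fixed order equal those obtained from two independent uniform points on the sphere. Hence the joint moments of its projections on $e_N$ and $f_N$ converge to those of $(X_1,Y_1)$. The factor $\kappa$ changes these projections by $O(1/N)$ in $L^4$. Thus $(u_i^Te_N,u_i^Tf_N)$ converges in distribution to $(X_1,Y_1)$, with bounded fourth moments.

Sampling without replacement differs from independent sampling by at most $\beta^2/m\to0$ in total variation. The function $\max_{i\in I}X_iY_i$ is continuous outside a null set of the limit law, and it is dominated by $\sum_i|X_iY_i|$. The moment bound gives uniform integrability. Therefore $h(e_N,f_N)\to h_\infty(\varrho)$, a contradiction.
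\end{proof}

The last lemma concerns Algorithm \ref{alg:cskm}. Put $\delta=\sin\varphi$, $\delta'=\sin(\varphi+\eta)$, $s_*=\gamma s_0/30$ and $\rho=1-s_*$. We have $\varphi=\pi/2-4\eta_0$, $\eta_0\le\pi/16$ and $\beta\eta_0^2\le1$. Hence \eqref{eq:par} gives
\begin{equation}
\label{eq:const}
\begin{gathered}
\eta_0\le\gamma<1,\qquad s_1\le c\beta\le\gamma/30,\qquad 2c_1\le1-\delta',\\
\delta'\ge1/\sqrt2,\qquad \delta'-\delta\ge\eta\sin3\eta_0\ge2\eta_0\eta .
\end{gathered}
\end{equation}
Define
\[
\Phi(s)=s\prod_{j=1}^J\frac{s+\sigma_j}{s+\sigma_j'},\qquad T_t(s)=\frac t{\Phi(s)+t}.
\]

\begin{lemma}
\label{lem:filter}
For $s_1\lambda\le t\le c\beta$,
\[
\sup_{|1+s|\ge\rho}|T_t(s)|\le\frac1{\delta'},\qquad
\frac1{2\pi}\int_{-\pi}^\pi\big|T_t(\rho e^{\ii u}-1)\big|^2du\le21(t+s_1).
\]
\end{lemma}

\begin{proof}
Let $|1+s|\ge\rho$. Then
\begin{align}
\label{eq:res}
\re s\ge-s_*-|s|^2/2 .
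\end{align}
It follows that $|s+x|^2\ge\frac9{10}(|s|^2+x^2)$ for $x\in[s_0,s_1]$.

We first compare $\Phi$ with the fractional power
\[
\Phi_*(s)=s\exp\Big(-\gamma\int_{s_0}^{s_1}\frac{dx}{s+x}\Big)=s\Big(\frac{s+s_0}{s+s_1}\Big)^\gamma .
\]
Let $U=\bigcup_j[\sigma_j,\sigma_j']$ and $W(x)=\int_{s_0}^x(\gamma-\mathbf 1_U(u))\,du/u$. Then $W(s_0)=W(s_1)=0$ and $|W|\le\gamma(1-\gamma)\eta\le\eta/4$. Integration by parts gives $\Phi=\Phi_*e^\Delta$, where
\begin{align}
\label{eq:Delta}
|\Delta|=\Big|\int_{s_0}^{s_1}\frac{sW(x)}{(s+x)^2}\,dx\Big|\le\frac\eta4\cdot\frac{10}9\cdot\frac\pi2\le\frac\eta2<\frac1{10} .
\end{align}
In particular,
\begin{align}
\label{eq:high}
|\Phi(s)|\ge|s|/4\qquad\text{for }|s|\ge2s_1 .
\end{align}

We now show $|\Phi(s)+t|\ge\delta't$. If $|s|\ge\gamma$, then $|\Phi|\ge\gamma/4\ge2t$. If $|s|\le s_0/2$, then
\[
|\Phi|\le2s_0(s_0/s_1)^\gamma\le2c_1s_1\lambda\le(1-\delta')t .
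\]
The claim follows in both cases. For $s_0/2\le|s|\le\gamma$ we will prove
\begin{align}
\label{eq:phase}
|\arg\Phi_*(s)|\le(1+\gamma)\pi/2=\pi-\varphi-2\eta .
\end{align}
By \eqref{eq:Delta}, $\Phi(s)$ then lies in the sector $|\arg x|\le\pi-\varphi-\eta$, whose distance from $-t$ is $\delta't$.

To prove \eqref{eq:phase}, assume by symmetry that $\im s\ge0$. Then $\arg\Phi_*=\arg s+\gamma\Theta$, where
\[
\Theta=\arg(s+s_0)-\arg(s+s_1)\in[0,\arg s].
\]
This settles the case $\re s\ge0$. Otherwise \eqref{eq:res} gives
\[
\arg s-\frac\pi2\le\frac\pi2\Big(\frac{s_*}{|s|}+\frac{|s|}2\Big)=:Q ,
\]
and it suffices to show $Q\le\gamma(\pi/2-\Theta)$. If $2s_1\le|s|\le\gamma$, then $\Theta\le\arg s-\arg(s+s_1)\le\pi/6$, while $Q\le\frac\pi2(\frac\gamma{15}+\frac\gamma2)<\gamma\pi/3$. If $s_0/2\le|s|\le2s_1$, then by \eqref{eq:res}
\[
\cos\Theta=\frac{|s|^2+s_0s_1+(s_0+s_1)\re s}{|s+s_0|\,|s+s_1|}
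\ge\frac{(|s|^2+s_0s_1)/2}{9|s|s_1}
=\frac1{18}\Big(\frac{s_0}{|s|}+\frac{|s|}{s_1}\Big).
\]
Also $Q\le\frac{\pi\gamma}{60}\big(\frac{s_0}{|s|}+\frac{|s|}{s_1}\big)$, because $s_1\le\gamma/30$. Since $\pi/60<1/18$, we obtain $Q\le\gamma\cos\Theta\le\gamma(\pi/2-\Theta)$. This proves the first bound of the lemma.

That bound and \eqref{eq:high} give $|T_t(s)|\le\sqrt2\min\{1,8(t+s_1)/|s|\}$. For $s=\rho e^{\ii u}-1$ with $|u|\le\pi$, we have $|s|\ge2\sqrt\rho\,|\sin(u/2)|\ge|u|/2$. The mean square of $T_t$ is thus at most $64(t+s_1)/\pi\le21(t+s_1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lf}]
Put $\ell=\log L$ and
\[
\psi=\frac\pi2-\frac1\ell,\qquad B=\frac2{\cos^2\psi},\qquad K=\Big\lceil\pi\sqrt{B/2}\Big\rceil,\qquad q=\frac{3BK^2}m .
\]
Then \eqref{eq:K} holds and $BK^2=O(\ell^4)$. For $C$ large we have $q\le1/6$ and $m\ge16K^2$. Take $\mu_0=2/L^2$ and $\mu_1=1/2$. Since $\theta(\psi)\ge1-1/\ell$,
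\begin{align}
\label{eq:xL}
(\mu_0/\mu_1)^{\theta(\psi)}\le4e^2/L^2\le1/2 .
\end{align}

\emph{The system.} For $\omega\in\Lens$, let $\mu=\re\omega$. Impose $a^Ty\le b_0$ for all $a\in\mathcal B(\mu)$, with $b_0>0$ small. Add $M=m-4K^2\ge3m/4$ further constraints with a large right side $b_1$ and rows
\[
\big(\sqrt{1-\nu}\,e^{2\pi\ii j/M},\ \sqrt\nu\,e^{4\pi\ii j/M}\big),\quad 0\le j<M,\qquad\nu=\frac{m/2-4K^2\mu}M\in[0,1].
\]
They contribute $\frac M2\diag((1-\nu)I_2,\nu I_2)$ to $A^TA$. Hence $A^TA=\frac m4I_4$ and $\zeta=1$.

Let $f(y)=\max_{a\in\mathcal B(\mu)}a^Ty$. The block is symmetric, so $f(y)$ is at least the root mean square of the numbers $a^Ty$. Thus $f(y)\ge\sqrt{\mu/2}\,\|y\|\ge\|y\|/L$. For $b_1\ge Lb_0$ the added constraints are therefore redundant, and $P$ lies between the balls of radii $b_0$ and $Lb_0$. If $y\notin P$, then $b_0y/f(y)\in P$, which gives
\[
\dist(y,P)\le L\,(f(y)-b_0)\le L\|r(y)\| .
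\]
The data available to the method are now independent of $\omega$, $b_0$ and $b_1$, and so are its coefficients. Since $\|g_j\|\le\|y_j\|$, the points $y_0,\dots,y_k$ are bounded in terms of these coefficients. Choose $b_1$ larger than this bound, and take $b_0<1/L$.

\emph{The rule.} With probability $q$ use the rotating draw. Otherwise choose an added row uniformly. Then
\[
\E a_{i^*}a_{i^*}^T\preceq\Big(q+\frac m{4M}\Big)I_4\preceq\frac12I_4\preceq\frac\beta mA^TA .
\]
If $b_0$ were zero and $\|y\|\le b_1$, symmetry and \eqref{eq:draw} would give
\[
\|r\|^2=K^2y^TD_\mu y,\qquad\E r_{i^*}^2=\frac q{2B}\,y^TD_\mu y=\frac3{2m}\|r\|^2 ,
\]
and \eqref{eq:rot} would hold with $c_0=1/(2B)$. A positive $b_0$ changes each residual by at most $b_0$. Since $1<3/2<\beta$, condition \eqref{eq:A2} still holds for $\Lambda b_0\le\|y\|\le b_1$, with some $\Lambda$ independent of $b_0$. At all other points, ignore the coin and sample uniformly. The resulting rule is admissible everywhere.

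\emph{The estimate.} For $\|y\|<\Lambda b_0$, both sides of \eqref{eq:rot} are $O(b_0)$. Hence \eqref{eq:rot} holds throughout the run up to an additive error $O(b_0)$. By induction, $\E[z_k\mid\chi]=p_k(\omega)+O(b_0)$, with $p_k$ given by \eqref{eq:polyrec} and an implied constant independent of $b_0$. By the polynomial bound in Lemma \ref{lem:poly} and \eqref{eq:xL}, some $\omega$, also independent of $b_0$, satisfies
\[
\E|p_k(\omega)|^2\ge\exp(-24e^2qk/L^2).
\]
Finally, $\dist(y_k,P)\ge|z_k|-Lb_0$ and $0<\dist(y_0,P)\le1$. Taking $b_0$ small enough proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:ls}]
(i) Put $B=\beta$ and $\psi=\varphi-1/\ell$. Since $\beta\cos^2\varphi=1$, the right side of \eqref{eq:K} is $\Omega_\beta(1/\ell)$. So \eqref{eq:K} holds for some $K=O_\beta(\sqrt\ell)$. Set
\[
\mu_0=\frac\lambda{2K^2},\qquad\mu_1=\frac12,\qquad q=\frac{2\beta K^2}m .
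\]
For $C$ large we have $q\le1$ and $m\ge10K^2$.

For $\omega\in\Lens$, let $\mu=\re\omega$. In $\R^4\oplus\R^4\oplus\R$, take the rows $\mathcal B(\mu)$ in the first summand, $\mathcal B(\mu_0)$ in the second, and $m-8K^2$ copies of the last coordinate vector. Let $b=0$. Then $\lambda_{\min}=\lambda$ and $\lambda_{\max}=m-8K^2$ for every $\omega$.

At a point of the first summand, use the rotating draw with probability $q$. Otherwise choose uniformly among the $m-4K^2$ rows outside the first block. At all other points, sample uniformly. The iterates never leave the first summand.

On that summand, \eqref{eq:A1} follows from \eqref{eq:draw} and $qD_\mu=\frac\beta m\cdot2K^2D_\mu$. On its orthogonal complement, \eqref{eq:A1} holds because each row there has probability at most $2/m$. Moreover,
\[
\E r_{i^*}^2=\frac q\beta\,y^TD_\mu y=\frac1m\|r\|^2 .
\]
Thus the rule is admissible, and \eqref{eq:rot} holds with $c_0=1/\beta$. Since $\theta(\psi)\ge1/2$ and $\theta(\psi)\ge\theta_\beta-1/\ell$,
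\[
6q\Big(\frac{\mu_0}{\mu_1}\Big)^{\theta(\psi)}\le\frac{12\beta K\lambda^{\theta(\psi)}}m\le\frac{12e\beta K\lambda^{\theta_\beta}}m .
\]
Lemma \ref{lem:poly} gives (i).

\medskip
(ii) Let $x^*$ be the projection of $y_0$ onto $P$. Each $y_k-x^*$ lies in the range of $A^T$ and has norm $\dist(y_k,P)$. We work in this range, where $H=\frac\beta mA^TA$ is positive definite. The eigenvalues of $cH$ lie in $[s_1\lambda,c\beta]$. Let $\E_k$ denote expectation given the history before step $k$, and put
\[
e_k=H^{1/2}(y_k-x^*),\qquad M_k=H^{-1/2}\,\E_k[a_{i^*}a_{i^*}^T]\,H^{-1/2}.
\]
Write $H^{-1/2}g_k=e_k+f_k+w_k$, where $f_k=(M_k-I)e_k$ and $\E_kw_k=0$. Admissibility gives $0\preceq M_k\preceq I$ and $e_k^TM_ke_k\ge\|e_k\|^2/\beta$. Hence
\begin{align}
\label{eq:bias}
\|f_k\|^2\le e_k^T(I-M_k)e_k\le\delta^2\|e_k\|^2 .
\end{align}
Also $\E_kr_{i^*}^2\le\|e_k\|^2$, $\|a_i\|=1$ and $a_i^TH^{-1}a_i\le m/\beta$. Therefore
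\begin{align}
\label{eq:noise}
\E_k\big[w_k^T(cH+s_1I)w_k\big]\le\Big(c+\frac{s_1m}\beta\Big)\|e_k\|^2=2c\|e_k\|^2 .
\end{align}

For a sequence $u$, define the formal series $\hat u(s)=\sum_{k\ge0}u_k(1+s)^{-k}$. Stage $j$ of the algorithm multiplies the series of its input by $(s+\sigma_j')/(s+\sigma_j)$. The update of $y_k$ thus reads
\[
\Phi\hat e=\frac{(1+s)\Phi}s\,e_0-cH(\hat e+\hat f+\hat w).
\]
With $T=cH(\Phi I+cH)^{-1}$, this becomes
\begin{align}
\label{eq:loop}
\hat e=\frac{1+s}s(I-T)e_0-T\hat f-T\hat w .
\end{align}
By Lemma \ref{lem:filter}, $T$ is analytic on $|1+s|\ge\rho$, including infinity. So is the first term of \eqref{eq:loop}, since $T(0)=I$.

Fix $N$ and let $\|u\|_N^2=\sum_{k\le N}\rho^{-2k}\E\|u_k\|^2$. Only inputs up to time $N$ affect outputs up to time $N$, so we may truncate $f$ and $w$ and apply Parseval's identity on $|1+s|=\rho$. On this circle $|s|\ge s_*$, so the first term of \eqref{eq:loop} has norm at most $3\|e_0\|/s_*$. By Lemma \ref{lem:filter} and \eqref{eq:bias}, the second has norm at most $(\delta/\delta')\|e\|_N$.

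For the third term, write $T=\sum_jT^{(j)}(1+s)^{-j}$. The coefficients are deterministic symmetric matrices, and Lemma \ref{lem:filter} gives
\[
\sum_j\rho^{-2j}\big(T^{(j)}\big)^2\preceq21(cH+s_1I).
\]
The $w_k$ are martingale differences, so cross terms vanish in expectation. By \eqref{eq:noise}, the third term has squared norm at most $42c\|e\|_N^2$. Altogether,
\[
\|e\|_N\le\frac3{s_*}\|e_0\|+\Big(\frac\delta{\delta'}+7\sqrt c\Big)\|e\|_N .
\]
By \eqref{eq:const} and $\sqrt c=\eta_0\eta/10$, the bracket is at most $1-\eta_0\eta$. Since $\|e\|_N$ is finite, it is at most $3\|e_0\|/(\eta_0\eta s_*)$. Keeping only the term $k=N$ and returning to the Euclidean norm costs a factor $\zeta$, and gives the stated estimate.

The bound on $s_*$ follows from $1/(1+\gamma)=\theta(\varphi+2\eta)\le\theta_\beta+2\eta$. The bound on $J$ follows from \eqref{eq:par}. For $\eta=1/\ell$, the iteration count follows from $\lambda^{-2\eta}=e^2$ and $\zeta^2\le m/\lambda$.
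\end{proof}

\begin{proof}[Proof of Theorem \ref{th:tol}]
Take $N$, $c_0$ and $\epsilon_0$ from Lemma \ref{lem:ties}. They fix $m$ and $n=N+4$. Put
\[
\psi=\arctan\frac{\epsilon_0}{c_0},\qquad\theta_*=\theta(\psi)>\frac12,\qquad\mu_0=\frac\lambda m,\qquad\mu_1=\frac1{3N^2}.
\]
For $C$ large we have $\mu_0/\mu_1\le1/4$. For $\omega\in\Lens$, let $\mu=\re\omega$ and consider $A_Dx=0$ with
\[
D=\diag(\mu,\ \mu,\ \mu_0,\ 3\mu_1-2\mu).
\]
By \eqref{eq:lens}, $\mu_0I_4\preceq D\preceq N^{-2}I_4$. The trace of $D$ does not depend on $\omega$. By \eqref{eq:Sigma}, all these systems therefore have $\lambda_{\min}=\lambda$ and the same $\lambda_{\max}$.

The distinguished plane is the one belonging to the first two entries of $D$. Let $R$ act as multiplication by $\ii$ on this plane and as zero on its orthogonal complement. At each $y$, apply Lemma \ref{lem:ties} with
\[
e'=c_0\big(e+\tan(\arg\omega)\,Re\big).
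\]
This is allowed because $c_0|\tan(\arg\omega)|\le\epsilon_0$. The resulting $\tau$-SKM rule satisfies
\[
\E r_{i^*}^2=e^Te'=c_0\|e\|^2\ge\|r\|^2/m .
\]
It also gives each row probability at most $\beta/m$, so it is admissible. Its mean step in the distinguished plane is $c_0\mu(1+\ii\tan(\arg\omega))z=c_0\omega z$. Thus \eqref{eq:rot} holds with $q=1$. Since $P=\{0\}$ and $\mu_0/\mu_1=3N^2\lambda/m$, Lemma \ref{lem:poly} gives (i) and Lemma \ref{lem:order} gives (ii).
\end{proof}

\section{Comparison of Rates}
\label{sec:comp}
Our results are worst-case statements, and we report no experiments. Table \ref{tab:1} lists the exponent of $1/\lambda$ for LS at several sample sizes, including the values $100$ and $1000$ used in the experiments of \cite{askm}. For large $\beta$,
\[
\theta_\beta=1-\frac2{\pi\sqrt\beta}+O(1/\beta).
\]

\begin{table}[h]
\centering
\caption{Optimal exponent for fixed-coefficient methods over $\beta$-admissible rules. The first column is the known exponent for uniform sampling.}
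\label{tab:1}
\begin{tabular}{|c|c|c|c|c|c|c|}
\hline
$\beta$ & uniform & $2$ & $4$ & $10$ & $100$ & $1000$\\ \hline
exponent & $1/2$ & $2/3$ & $3/4$ & $0.830$ & $0.940$ & $0.980$\\ \hline
\end{tabular}
\end{table}

The rate stated in \cite{askm} improves with the sample size, whereas the best exponent that follows from the sampling bounds deteriorates. In particular, when $\lambda$ is small and uniform sampling is available, the method of \cite{liu} has a better guarantee than Algorithm \ref{alg:cskm}. The purpose of our algorithm is to show that $\theta_\beta$ is sharp, and that the steps selected by SKM suffice for a polynomial improvement on \eqref{eq:skm} for LS.

The long cascade cannot be avoided. Fix $0<\alpha<1-\theta_\beta$ and the size $m\times n$ from Theorem \ref{th:tol}. By that theorem, a stationary method with $1-\rho=\Omega(\lambda^{1-\alpha})$ for all admissible rules has order $\Omega(\log(1/\lambda))$. By Theorem \ref{th:ls}(ii) with a small constant $\eta$, order $O(\log(1/\lambda))$ suffices. Constant-parameter Nesterov and heavy ball schemes have order $2$, so they can guarantee only $1-\rho=O(\lambda)$.

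\section{Conclusion}
\label{sec:concl}
For fixed-coefficient methods, the second-moment bounds behind ASKM guarantee no polynomial acceleration for inequalities. For equations they guarantee the exponent $\theta_\beta$ and no smaller one. The square-root rate is also unattainable in the worst case for the SKM rule with any fixed comparison tolerance. A square-root theorem for exact SKM within this class of methods would therefore have to use a property that fails under every such tolerance, such as the fact that the exact mean step is a subgradient of a convex function. We leave open the optimal exponent for exact comparisons, the sharp exponent for a given tolerance, and the case of coefficients that adapt to the observed steps.

\end{document}
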